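# An Elementary Proof of Coverage for a Regime-Switching Ambiguity Set with Three or More Assets and Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Pun, Wang, and Yan (2023) give radii at which a regime-switching Wasserstein ambiguity set covers the next return distribution with high probability. Their argument imports two substantial concentration theorems, one for empirical measures and one for Markov chains. We look for a short proof that needs neither. ***Methodology/Results:*** We take the regimes to be observed and to form a finite ergodic Markov chain, with returns independent given the regimes. For $I\ge3$ assets and tail exponent $a\ge1$, we derive their sample size and radii from one elementary martingale bound, a balance of arrivals and departures, and dyadic rounding. Their statement omits the restrictions on $I$ and $a$. We show that it is false when $I\le2$ or $a<1$, and we prove corrected radii for those cases. ***Managerial implications:*** In this model, the published guarantee is valid for three or more assets with exponential or lighter tails. Smaller portfolios and heavier tails can require larger radii.

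**Keywords:** regime-switching ambiguity • Wasserstein distance • finite-sample guarantee • martingale

## 1. Introduction

An investor facing changing market conditions has two things to learn from a single history: how returns behave in each regime, and which regime is likely to come next. Pun et al. (2023) hedge against both estimation errors. They place a Wasserstein ball around the empirical distribution of each regime and mix the balls with estimated transition probabilities. Their main result, Theorem 2 of that paper, states how large the balls must be for the mixture to cover the true distribution. Their bound on portfolio risk rests on it.

The result is easy to interpret, but its proof is long once the cited work is included. It relies on Fournier and Guillin (2015) for the returns and on Wolfer and Kontorovich (2021) for the regimes, and the latter relies in turn on the spectral inequalities of Paulin (2015).

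This paper makes three contributions, all for observed ergodic regimes and conditionally independent returns. First, we prove the coverage theorem from first principles for $I\ge3$ assets and tail exponent $a\ge1$. The whole proof is Appendix B. It cites no concentration inequality and uses no mixing or spectral estimate. Second, we show that this is exactly the range of $(I,a)$ in which the published statement is true, and we repair the statement outside it. Finally, the theorem allows its constant $c_0$ to depend on the chain. In the same range, a separate short argument shows that $c_0=7$ suffices.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 states the guarantees, and Section 5 concludes. Proofs are in the appendices. Theorems 1–3 carry the same numbers as in Pun et al. (2023).

As for notation, $[K]=\{1,\dots,K\}$, $y^+=\max\{y,0\}$, and $\mathbb I$ is an indicator. We fix the number of assets $I$ and an exponent $m\in[1,\infty]$ with conjugate $m^*$, and write $\|\cdot\|$ for the $\ell_m$-norm on $\mathbb R^I$.

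## 2. Related Works

Three lines of work bear on our proof. Its ingredients are classical, and the simplification comes from how little of each is needed.

### 2.1. Concentration of Empirical Measures

Multiscale bounds on the empirical Wasserstein distance go back to Dudley (1969). Building on Dereich et al. (2013), Fournier and Guillin (2015) obtain concentration by Poissonization, de-Poissonization, and a separate analysis of unbounded supports. The version used by Esfahani and Kuhn (2018) requires $a>1$ and gives the exponent $1/I$ only for $I\ge3$. Dedecker et al. (2026) proceed instead through Rosenthal's inequality.

The closest and shortest route we know is that of Lei (2020), who bounds the mean and then applies a Bernstein-type bounded-differences inequality. We follow this two-step plan. His mean bound, which is more general than ours, combines hierarchical transport plans, a decomposition into annuli, and a cutoff scale for each annulus. We use one telescoping identity with one cutoff. Decomposing the test function in this way is known for bounded cubes (see Kloeckner 2020). Summing square roots of the masses of unit cubes is a device from empirical process theory (see Giné and Zinn 1986).

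### 2.2. Estimation of Markov Chains

Wolfer and Kontorovich (2021) bound the $\ell_1$ error of each row of the transition matrix by simulating the chain from an independent array. They control the visit counts separately, using Paulin (2015). In contrast, we obtain both the transition estimates and the visit counts from one event.

The martingales defining that event appear in Hsu et al. (2019), together with perturbation bounds for the stationary distribution. The balance of arrivals and departures is classical (Billingsley 1961). Related arguments appear in Glynn and Ormoneit (2002) and Pillai and Smith (2017). Our optional refinement to $c_0=7$ uses the tilted-operator method (Lezaud 1998, Chung et al. 2012; see also Kachaiev 2026).

### 2.3. Regime-Switching Ambiguity

The idea of rewriting the true mixture with the *estimated* weights is due to Pun et al. (2023). As outlined in their Section 4.2, they construct a $K\times K$ array of mixing coefficients for this purpose. We use one coefficient and one remainder distribution for all regimes. This requires only a one-sided bound on each weight.

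## 3. Portfolio Optimization with Regime-Switching Ambiguity

This section recalls the ambiguity set and the optimization problem built on it.

### 3.1. Preliminaries

For distributions $\mathbb P,\mathbb Q$ on $\mathbb R^I$ with finite means, $W(\mathbb P,\mathbb Q)$ is the minimum of $\mathbb E\|X-Y\|$ over all couplings of $X\sim\mathbb P$ and $Y\sim\mathbb Q$. The minimum is attained, and Kantorovich–Rubinstein duality (Villani 2009, Chapters 4–6) states that

$$W(\mathbb P,\mathbb Q)=\sup\Big\{\int f\,d(\mathbb P-\mathbb Q):\ f\text{ is 1-Lipschitz},\ f(0)=0\Big\}.\tag{1}$$

In particular, $W$ is a metric and is convex in each argument.

For a portfolio $x$ in a feasible set $\mathcal X$ and a level $\eta\in(0,1)$, put $G(r)=(-x'r-v)^+$ and

$$\mathrm{CVaR}^{\mathbb P}_\eta(x)=\min_{v\in\mathbb R}\Big\{v+\frac{\mathbb E^{\mathbb P}[G]}{1-\eta}\Big\}.\tag{2}$$

### 3.2. Regime-Switching Ambiguity Set

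Let regime $k\in[K]$ have weight $w_k$, samples $r_{1k},\dots,r_{N_kk}$ with empirical distribution $\hat{\mathbb P}_k$, and radius $\theta_k\ge0$. The ambiguity set is

$$\mathcal U(\theta)=\Big\{\sum_kw_k\mathbb Q_k:\ W(\mathbb Q_k,\hat{\mathbb P}_k)\le\theta_k\ \ \forall k\in[K]\Big\}.\tag{3}$$

**Remark 1.** Pun et al. (2023, Equation (9)) write this set with auxiliary variables $(\tilde u,\tilde n,\tilde k)$ and use it regime by regime, as in (3). Every member of (3) lifts to their set. Draw $\tilde k\sim w$, draw $(\tilde n,\tilde r)$ from an optimal coupling of $\hat{\mathbb P}_{\tilde k}$ and $\mathbb Q_{\tilde k}$, and put $\tilde u_k=\|\tilde r-r_{\tilde n\tilde k}\|\,\mathbb I\{\tilde k=k\}$. Then $\tilde u_k$ has mean at most $\theta_k$, both given $\tilde k=k$ and unconditionally. Coverage by (3) therefore implies coverage under either reading of their constraint.

### 3.3. Reformulation

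Write $\hat{\mathbb P}=\sum_kw_k\hat{\mathbb P}_k$ and $\bar\theta=\sum_kw_k\theta_k$. We include the following known reformulation for completeness. Its argument is standard (see Pflug et al. 2012, Esfahani and Kuhn 2018).

**Theorem 1.** *For all $x$ and $v$, $\ \sup_{\mathbb P\in\mathcal U(\theta)}\mathbb E^{\mathbb P}[G]=\mathbb E^{\hat{\mathbb P}}[G]+\bar\theta\|x\|_{m^*}$.*

Introducing variables $\alpha_{nk}\ge G(r_{nk})$ and $\beta\ge\|x\|_{m^*}$ turns the robust CVaR problem into program (12) of Pun et al. (2023).

## 4. Data-Driven Approach: Estimators and Theoretical Analysis

We first describe how (3) is built from data and then state its guarantees.

**Assumption 1** (Markov Chain). *The observed regimes $s_1,\dots,s_N$ form an ergodic Markov chain on $[K]$ with transition matrix $A=(p_{jk})$, stationary distribution $\pi$, and any initial distribution.*

Let $\pi_*=\min_j\pi_j>0$. The pseudo-spectral gap is

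$$\gamma_{\rm ps}=\max_{\tau\ge1}\ \mathrm{gap}\big((A^\dagger)^\tau A^\tau\big)/\tau\in(0,1].$$

Here $A^\dagger$ is the adjoint in $L^2(\pi)$, and the gap is one minus the second-largest eigenvalue. We set $\gamma_{\rm ps}=1$ if $K=1$.

**Assumption 2** ($K$-Regime). *Given the regimes, the returns are independent and $r_t\sim\mathbb P^*_{s_t}$. The distribution to be covered is $\mathbb P^*=\sum_kw_k^*\mathbb P_k^*$, where $w_k^*=p_{s_Nk}$.*

Conditional independence is implicit in Pun et al. (2023), who apply an i.i.d. bound within each regime. They also assume that the $w_k^*$ are positive and the $\mathbb P_k^*$ distinct, which we do not need.

**Assumption 3** (Light Tail). *For some $a>0$ and every $k$, $\ \mathbb E^{\mathbb P_k^*}[\exp(\|r\|^a)]<\infty$.*

### 4.1. Frequency-Based Estimators

Define

$$N_{jk}=\#\{t<N:s_t=j,\ s_{t+1}=k\},\qquad M_j=\sum_kN_{jk},\qquad N_k=\#\{t\le N:s_t=k\}.$$

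Note that $N_k\ge M_k$. The estimated weights are $w_k=N_{s_Nk}/M_{s_N}$, and $\hat{\mathbb P}_k$ is the empirical distribution of the $N_k$ returns observed in regime $k$. A sample for which these are undefined counts as a failure of coverage. We abbreviate

$$w_{\min}=\min_{i:\,w_i\ne0}w_i,\qquad D_k=\max_iW(\mathbb P_k^*,\mathbb P_i^*),\qquad L=2\log(2K/\delta).$$

### 4.2. Theoretical Analysis

**Theorem 2** (Coverage of True Distribution). *Let Assumptions 1–3 hold with $I\ge3$ and $a\ge1$. There are a constant $c_0$ depending only on $A$, and constants $c_{k,1},c_{k,2}$ depending only on $\mathbb P_k^*$, with the following property. If $\delta\in(0,1)$ and*

$$N\ge\frac{c_0^2}{\pi_*\gamma_{\rm ps}}\log\frac{2K}{\delta\sqrt{\pi_*}},\tag{4}$$

*then, with probability at least $1-\delta$, we have $\mathbb P^*\in\mathcal U(\theta)$ for every $\theta$ satisfying*

$$\theta_k\ge\Big(\frac{c_{k,1}\log(K/\delta)+c_{k,2}}{N_k}\Big)^{1/I}+\frac{c_0}{w_{\min}}\sqrt{\frac{K\log(2K/\delta)}{N\pi_*}}\;D_k\qquad\forall k\in[K].\tag{5}$$

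The proof uses one tail bound for martingales, applied twice. The first application shows that each $N_{jk}$ is close to $M_jp_{jk}$. The chain leaves each regime as often as it enters, up to one visit, so the vector $(M_j)$ is nearly invariant under $A$. It is therefore close to $N\pi$, and every regime is well sampled. The second application bounds the fluctuation of $W(\hat{\mathbb P}_k,\mathbb P_k^*)$ around its mean, which we estimate by rounding. Finally, mixing the same small remainder into every $\mathbb P_k^*$ absorbs the error in the weights.

**Remark 2.** The proof gives an explicit $c_0$ in terms of a condition number of $A$. Such dependence is permitted by the original statement. The next result shows that it can be removed, so the explicit dependence on $\pi_*$ and $\gamma_{\rm ps}$ is also recovered. It is not used in proving Theorem 2.

**Proposition 1** (Absolute Constant). *Under the hypotheses of Theorem 2, one may take $c_0=7$ and delete the factor $\sqrt K$ from the second term of (5).*

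#### 4.2.1. Few Assets or Heavier Tails

The published theorem is stated for all $I$ and all $a>0$. It cannot be proved in that generality. It fails already for $K=1$, a case expressly included in Remark 3 of Pun et al. (2023).

**Proposition 2** (Necessity of the Restrictions). *If $I\le2$ or $a<1$, there is a model with $K=1$ satisfying Assumptions 1–3 for which the conclusion of Theorem 2 is false for every choice of the constants.*

Only the first term of (5) needs to change. Let $\psi_1(n)=n^{-1/2}$, $\psi_2(n)=n^{-1/2}\log(2n)$, and $\psi_I(n)=n^{-1/I}$ for $I\ge3$.

**Proposition 3** (General Radii). *Let Assumptions 1–3 hold with any $I\ge1$ and $a>0$. The conclusion of Theorem 2 holds when the first term of (5) is replaced by*

$$c_k\Big(\psi_I(N_k)+\sqrt{L/N_k}+L^{\max\{1,1/a\}}/N_k\Big),$$

*where $c_k$ depends only on $\mathbb P_k^*$ and $a$. For $I\ge3$ and $a<1$, the original form (5) is valid if, in addition to (4), $N\pi_*\ge2L^{2/a-1}$.*

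#### 4.2.2. Performance of the Obtained Portfolio

The risk bound of Pun et al. (2023) follows from coverage in the usual way.

**Theorem 3.** *Suppose that $\hat x$ minimizes $\sup_{\mathbb P\in\mathcal U(\theta)}\mathrm{CVaR}_\eta^{\mathbb P}$ and $x^*$ minimizes $\mathrm{CVaR}_\eta^{\mathbb P^*}$ over $\mathcal X$. Whenever $\mathbb P^*\in\mathcal U(\theta)$,*

$$\mathrm{CVaR}_\eta^{\mathbb P^*}(\hat x)-\mathrm{CVaR}_\eta^{\mathbb P^*}(x^*)\le\frac{2\|x^*\|_{m^*}}{1-\eta}\,\bar\theta.$$

*In particular, this holds with probability at least $1-\delta$ under the conditions of Theorem 2 or Proposition 3.*

## 5. Conclusions

For observed ergodic regimes and conditionally independent returns, the coverage theorem needs only a martingale bound, flow balance, and rounding. Its published form is valid for $I\ge3$ and $a\ge1$, and Proposition 3 supplies radii for the remaining cases. Our argument does not address regimes inferred from a hidden Markov model.

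## Appendix A. Proof of Theorem 1

The function $G$ is $\|x\|_{m^*}$-Lipschitz, so (1) gives $\mathbb E^{\mathbb Q_k}[G]\le\mathbb E^{\hat{\mathbb P}_k}[G]+\theta_k\|x\|_{m^*}$ on the $k$th ball. Conversely, take $z$ with $\|z\|=1$ and $-x'z=\|x\|_{m^*}$. Form $\mathbb Q_k$ by translating a fraction $\varepsilon$ of $\hat{\mathbb P}_k$ by $\theta_kz/\varepsilon$. Then $\mathbb Q_k$ lies in the ball, and

$$\mathbb E^{\mathbb Q_k}[G]\ge(1-\varepsilon)\mathbb E^{\hat{\mathbb P}_k}[G]+\varepsilon\,\mathbb E^{\hat{\mathbb P}_k}[-x'r-v]+\theta_k\|x\|_{m^*}.$$

Let $\varepsilon\to0$ and average over $k$ with weights $w_k$. ∎

## Appendix B. Proof of Theorem 2

Throughout, $L=2\log(2K/\delta)>1$, so that $e^{-L}\le\delta/(4K^2)$.

### B.1. A Martingale Bound

The following is the standard exponential-moment argument behind the inequalities of Bernstein and Azuma.

**Lemma 1.** *Let $d_1,\dots,d_n$ be martingale differences with $\mathbb E[e^{|d_t|/b}\mid\mathcal F_{t-1}]\le2$ for some $b>0$. If $L\le n$, then $\Pr\big(\sum_td_t>2b\sqrt{nL}\big)\le e^{-L}$.*

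*Proof.* Put $\lambda=\sqrt{L/n}\le1$. Comparing power series gives $e^{\lambda y}\le1+\lambda y+\lambda^2(e^{|y|}-1)$. Hence $\mathbb E[e^{\lambda d_t/b}\mid\mathcal F_{t-1}]\le e^{\lambda^2}$, and so $\mathbb E\exp(\lambda\sum_td_t/b)\le e^L$. Apply Markov's inequality at level $e^{2L}$. ∎

### B.2. The Regimes

The linear map $y\mapsto yA-y$ is injective on row vectors with zero sum. Otherwise $\pi+ty$ would be a second stationary distribution for small $t$. Hence there is $\kappa=\kappa(A)\ge0$ with $\|y\|_\infty\le\kappa\|yA-y\|_\infty$ for all such $y$. Set

$$c_0=15(1+K\kappa)/\pi_*.$$

**Lemma 2.** *If $N\ge c_0^2L/2$, then with probability at least $1-2K^2e^{-L}$, for all $j$ and $k$,*

$$M_j\ge\frac{N\pi_*}2\ge L\qquad\text{and}\qquad\Big|\frac{N_{jk}}{M_j}-p_{jk}\Big|\le\frac8{\pi_*}\sqrt{\frac LN}.$$

*Proof.* The quantity

$$\Delta_{jk}=N_{jk}-M_jp_{jk}=\sum_{t<N}\mathbb I\{s_t=j\}\big(\mathbb I\{s_{t+1}=k\}-p_{jk}\big)$$

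is a sum of fewer than $N$ martingale differences bounded by 1. Apply Lemma 1 with $b=2$ to each $\pm\Delta_{jk}$. With the stated probability, $|\Delta_{jk}|\le4\sqrt{NL}$ for all $j,k$.

The number of arrivals at $k$, namely $\sum_jN_{jk}$, differs from the number of departures $M_k$ by at most 1. Thus the row vector $M=(M_j)$ satisfies

$$\|MA-M\|_\infty\le1+4K\sqrt{NL}\le5K\sqrt{NL}.$$

Taking $y=M-(N-1)\pi$ in the definition of $\kappa$ gives

$$M_j\ge N\pi_*-1-5K\kappa\sqrt{NL}\ge N\pi_*\Big(1-\frac{c_0}3\sqrt{\frac LN}\Big)\ge\frac{N\pi_*}2.$$

Also $N\pi_*/2\ge c_0^2\pi_*L/4\ge L$. Dividing $|\Delta_{jk}|$ by $M_j$ gives the second claim. ∎

### B.3. The Returns

**Lemma 3.** *Let $I\ge3$, and let $X\sim\mathbb P$ satisfy $\mathbb Ee^{\|X\|^a}<\infty$ with $a\ge1$. Let $\mathbb P_n$ be the empirical distribution of independent copies $X_1,\dots,X_n$, and put $Z=W(\mathbb P_n,\mathbb P)$. There is a constant $c$, depending only on $\mathbb P$, such that $\Pr\big(Z>(cL/n)^{1/I}\big)\le e^{-L}$ whenever $L\le n$.*

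*Proof. The mean.* Let $q_l(x)=2^{-l}\lfloor2^lx\rfloor$, taken coordinatewise, and let $U_z=z+[0,1)^I$ for $z\in\mathbb Z^I$. For $f$ as in (1), write

$$f=f\circ q_0+\sum_{l=1}^J(f\circ q_l-f\circ q_{l-1})+(f-f\circ q_J).$$

The last term is at most $I2^{-J}$ in absolute value. For $0\le l\le J$, the term of level $l$ is constant on each dyadic cube $C$ of side $2^{-l}$. On $U_z$, its absolute value is at most $2^{-l}(I+\|z\|)$. Therefore (1) gives

$$Z\le2I2^{-J}+\sum_{l=0}^J2^{-l}\sum_z(I+\|z\|)\sum_{C\subset U_z}|\mathbb P_n(C)-\mathbb P(C)|,$$

where the inner sum runs over the $2^{lI}$ cubes of side $2^{-l}$.

Each $|\mathbb P_n(C)-\mathbb P(C)|$ has mean at most $\sqrt{\mathbb P(C)/n}$. By Cauchy–Schwarz, the inner sum has mean at most $2^{lI/2}\sqrt{\mathbb P(U_z)/n}$. Hence

$$\mathbb EZ\le2I2^{-J}+\frac S{\sqrt n}\sum_{l=0}^J2^{l(I/2-1)},\qquad S=\sum_z(I+\|z\|)\sqrt{\mathbb P(U_z)}.\tag{6}$$

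Here $S<\infty$, because $\mathbb P(U_z)\le\Pr(\|X\|\ge\|z\|-I)$ decays faster than any power of $\|z\|$. Choose $J$ with $2^J\le n^{1/I}<2^{J+1}$. Since $I\ge3$, the geometric sum is at most four times its last term. Thus $\mathbb EZ\le4(I+S)n^{-1/I}$.

*The fluctuation.* Replacing $X_t$ by an independent copy $X_t'$ changes $nZ$ by at most $\|X_t-X_t'\|$. The martingale differences $d_t=\mathbb E[nZ\mid X_1,\dots,X_t]-\mathbb E[nZ\mid X_1,\dots,X_{t-1}]$ therefore satisfy

$$|d_t|\le Y_t:=\|X_t\|+\mathbb E\|X\|.\tag{7}$$

Since $a\ge1$, we can choose $b$ with $\mathbb Ee^{Y_t/b}\le2$. By Lemma 1, with probability at least $1-e^{-L}$,

$$Z\le\mathbb EZ+2b\sqrt{L/n}\le(4I+4S+2b)(L/n)^{1/I}.\tag{8}$$

The last step uses $1\le L\le n$. Take $c=(4I+4S+2b)^I$. ∎

### B.4. Completing the Proof

Let $\xi=c_0\sqrt{K\log(2K/\delta)/(N\pi_*)}$, and note that $\xi\ge(8/\pi_*)\sqrt{L/N}$. Since $\pi_*,\gamma_{\rm ps}\le1$, condition (4) implies $N\ge c_0^2L/2$, so Lemma 2 applies. Its event depends only on the regimes and covers every row of $A$, including row $s_N$.

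Now condition on a regime path in that event. The returns of regime $k$ are then $N_k\ge L$ independent draws from $\mathbb P_k^*$, so Lemma 3 applies with some constant $c_k$. With probability at least $1-(2K^2+K)e^{-L}\ge1-\delta$, we thus have

$$w_k-w_k^*\le\xi\qquad\text{and}\qquad W(\mathbb P_k^*,\hat{\mathbb P}_k)\le(c_kL/N_k)^{1/I}\qquad\forall k.\tag{9}$$

Put $\varepsilon=\min\{1,\xi/w_{\min}\}$. Then $(1-\varepsilon)w_k\le w_k^*$ for every $k$. This is clear if $\varepsilon=1$ or $w_k=0$, and otherwise $\varepsilon w_k\ge\xi\ge w_k-w_k^*$. Hence $w^*=(1-\varepsilon)w+\varepsilon\nu$ for a probability vector $\nu$. Define

$$\mathbb Q_k=(1-\varepsilon)\mathbb P_k^*+\varepsilon\sum_i\nu_i\mathbb P_i^*.$$

Then $\sum_kw_k\mathbb Q_k=\mathbb P^*$, and convexity gives $W(\mathbb Q_k,\mathbb P_k^*)\le\varepsilon D_k$. By the triangle inequality,

$$W(\mathbb Q_k,\hat{\mathbb P}_k)\le(c_kL/N_k)^{1/I}+\xi D_k/w_{\min}.$$

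This is the right side of (5) with $c_{k,1}=2c_k$ and $c_{k,2}=2c_k\log2$. Hence $\mathbb P^*\in\mathcal U(\theta)$. ∎

## Appendix C. Remaining Proofs for Section 4

### C.1. Proof of Proposition 1

Only Lemma 2 needs to be replaced. Write $\gamma=\gamma_{\rm ps}$, let $\tau$ attain its maximum, and put $B=A^\tau$ and $g=\tau\gamma\le1$. With norms, means, and variances taken under $\pi$, the definition of the gap gives $\|Bh\|_\pi^2\le\|h\|_\pi^2-g\operatorname{Var}h$.

Fix $j$. Let $T$ multiply the $j$th coordinate by $e^{-g/2}$, and let $h=Tf$ have mean $\bar h$. Since $\pi_j(h(j)-\bar h)^2\le\operatorname{Var}h$, we have $\pi_j\bar h^2\le2\operatorname{Var}h+2\pi_jh(j)^2$. It follows that $\pi_j\|h\|_\pi^2\le3(\operatorname{Var}h+\pi_jh(j)^2)$. Consequently,

$$\|f\|_\pi^2\ge\|h\|_\pi^2+g\pi_jh(j)^2\ge\|Bh\|_\pi^2+g\big(\operatorname{Var}h+\pi_jh(j)^2\big)\ge(1+g\pi_j/3)\|Bh\|_\pi^2.$$

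Since $\log(1+y)\ge3y/4$ on $[0,1/3]$, the operator norm of $BT$ is at most $e^{-g\pi_j/8}$.

Split the times $1,\dots,N-1$ into residue classes modulo $\tau$. Each class has $n\ge N/\tau-1$ elements, and $n\ge1$ by (4). If $V$ counts the visits to $j$ in one class, the Markov property gives

$$\mathbb Ee^{-gV/2}\le\|(BT)^{n-1}\mathbf 1\|_\infty\le\pi_*^{-1/2}e^{-(n-1)g\pi_j/8}\le e^{1/4}\pi_*^{-1/2}e^{-\gamma N\pi_j/8}.$$

By convexity, $e^{-\gamma M_j/2}$ is at most the average of $e^{-gV/2}$ over the $\tau$ classes. Markov's inequality and (4) with $c_0=7$ now yield

$$\Pr(M_j<N\pi_j/8)\le e^{1/4}\pi_*^{-1/2}e^{-\gamma N\pi_j/16}\le\delta/(4K).$$

Next we use Hoeffding's (1963) lemma: a centered variable $Y$ in an interval of length 1 satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/8}$. Applied at each visit to $j$, it gives $\mathbb E\exp(\lambda\Delta_{jk}-\lambda^2M_j/8)\le1$. Thus $\Delta_{jk}\le\lambda M_j/8+L/\lambda$ except with probability $e^{-L}$.

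Take $\lambda=8\sqrt{L/(N\pi_*)}$. With probability at least $1-\delta/2$, for all $j$ and $k$,

$$M_j\ge N\pi_*/8\ge L\qquad\text{and}\qquad\Delta_{jk}/M_j\le2\sqrt{L/(N\pi_*)}.$$

Section B.4 now applies with $\xi=7\sqrt{\log(2K/\delta)/(N\pi_*)}$. ∎

### C.2. Proof of Proposition 2

For $K=1$, coverage means $W(\hat{\mathbb P}_1,\mathbb P^*)\le\theta_1$. Fix any constants and take equality in (5).

*Case $I=1$.* Let $\mathbb P^*$ be uniform on $\{0,1\}$ and $\delta=1/2$. The distance is $|\bar r-1/2|$, where $\bar r$ is the sample mean, while $\theta_1=O(1/N)$. By the central limit theorem, the coverage probability tends to 0.

*Case $I=2$.* Let $\mathbb P^*$ be uniform on $[0,1]^2$ and $\delta=1/4$. If the conclusion held, two independent empirical distributions would be within $2\theta_1=O(N^{-1/2})$ of each other with probability at least $1/2$. However, Ajtai et al. (1984) prove that their distance, the average cost of an optimal matching, exceeds $c\sqrt{\log N/N}$ with probability tending to 1, for some $c>0$.

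*Case $a<1$.* Let $r=(Y,0,\dots,0)$ with $\Pr(Y>y)=e^{-2y^a}$ for $y\ge0$, so that Assumption 3 holds. Take $\delta=e^{-\varepsilon N}$, with $\varepsilon>0$ small enough that (4) holds for all large $N$. Then $\theta_1$ is bounded by a constant $\Theta$. Testing (1) with the first coordinate shows that the distance is at least $Y_1/N-\mathbb EY$. Coverage therefore fails with probability at least $\exp\big(-2N^a(\Theta+\mathbb EY)^a\big)$, which exceeds $\delta$ for large $N$. ∎

### C.3. Proof of Proposition 3

Bounds (6) and (7) hold for every $I\ge1$ and $a>0$. With the same $J$, the geometric sum in (6) is at most 4 for $I=1$ and equals $J+1$ for $I=2$. Hence $\mathbb EZ=O(\psi_I(n))$ in all cases. For $a\ge1$, the first inequality in (8) gives the required replacement for Lemma 3.

For $a<1$, we use a standard truncation. Both $H=\mathbb Ee^{Y_1^a}$ and $\sigma=\mathbb E[Y_1^2e^{Y_1^a/2}]$ are finite. Put

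$$R=(L+\log(nH))^{1/a},\qquad\bar d_t=\min\{d_t,R\},\qquad\lambda=\min\{\sqrt{L/n},\,R^{a-1}/2\}.$$

By (7) and a union bound, $\bar d_t=d_t$ for all $t$ except with probability $e^{-L}$. Moreover, $\mathbb E[\bar d_t\mid\mathcal F_{t-1}]\le0$, $|\bar d_t|\le Y_t$, and $\lambda\bar d_t^{\,+}\le Y_t^a/2$. The inequality $e^y\le1+y+y^2e^{y^+}$ then gives $\mathbb E[e^{\lambda\bar d_t}\mid\mathcal F_{t-1}]\le e^{\sigma\lambda^2}$. By Markov's inequality, with probability at least $1-2e^{-L}$,

$$n(Z-\mathbb EZ)\le n\sigma\lambda+L/\lambda\le(\sigma+1)\sqrt{nL}+2R,$$

where we used $L\le R^a$. Since $R=O(L^{1/a}+\sqrt n)$, this is the required bound.

Section B.4 applies with total failure probability at most $(2K^2+2K)e^{-L}\le\delta$. For the last assertion, Lemma 2 gives $N_k\ge L^{2/a-1}$. Hence $L^{1/a}/N_k\le\sqrt{L/N_k}\le(L/N_k)^{1/I}$. ∎

### C.4. Proof of Theorem 3

By convexity, every member of $\mathcal U(\theta)$ is within $\bar\theta$ of $\hat{\mathbb P}$, and hence within $2\bar\theta$ of $\mathbb P^*$. By (1) and (2), the map $\mathbb P\mapsto\mathrm{CVaR}^{\mathbb P}_\eta(x)$ is Lipschitz with constant $\|x\|_{m^*}/(1-\eta)$. Therefore

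$$\mathrm{CVaR}_\eta^{\mathbb P^*}(\hat x)\le\sup_{\mathbb P\in\mathcal U(\theta)}\mathrm{CVaR}_\eta^{\mathbb P}(\hat x)\le\sup_{\mathbb P\in\mathcal U(\theta)}\mathrm{CVaR}_\eta^{\mathbb P}(x^*)\le\mathrm{CVaR}_\eta^{\mathbb P^*}(x^*)+\frac{2\|x^*\|_{m^*}\bar\theta}{1-\eta}.\quad∎$$
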